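# Can the assignment models for two treatments both be true? A null paradox for observational studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When assignment to treatment may depend on the response, one can specify for each treatment a regression for the potential response and a logistic model for the assignment given that response. The two specifications give two formulas for the same propensity score. We ask when these formulas can agree. For binary responses, and for finite score scales with binomial, adjacent-category or discretized normal regressions, we obtain a complete answer. If the propensity score is not constant, then either the assignment is ignorable, or the treatment has no effect, or one potential response is distributed as the mirror image of the other. No instrument is needed, and polynomial or trigonometric covariate terms do not change the conclusion. With a continuous instrument, the same alternatives hold for bounded responses with a common range under any analytic link. For normal responses, the selection must be equally strong under the two treatments unless the link is probit. We also find the exact number of instrument values that triggers the paradox and, for binary responses, the order of the conflict. The published estimates from a comparison of Irish private and public schools reject the constraint implied by their own model.

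## 1. Introduction

Units that choose their own treatment may do so for reasons connected with the response, and adjustment for covariates then leaves a bias. One remedy is to model this dependence. Pfeffermann and Landsman (2011), hereafter PL, take this route in comparing Irish private and public schools on PISA mathematics scores. For each type of school they specify a regression for the score that a pupil would obtain there, and a logistic model for enrollment given that score and the covariates. Each half of the model is fitted and tested on its own. The difference between the two fitted population means estimates the average treatment effect (ATE).

Each pupil, however, makes only one enrollment decision. Averaging over the private-school score gives a formula for the probability of attending a private school, and averaging over the public-school score gives another. In this article we ask when the two formulas can agree, that is, when there is any population in which both halves of the model are true.

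One might expect this requirement only to tie together the coefficients of the two assignment models. In fact it restricts the treatment effect itself. Put the normal/logistic model of PL on a finite scale of scores, and suppose that pupils with higher potential scores, under either type of school, tend to go private. If the propensity score varies with continuous covariates, the model can then be true only when the two types of school have *identical* score distributions. This reverses the g-null paradox of Robins and Wasserman (1997), in which standard models cannot all be correct when the treatment has no effect. Here they can be correct only when it has none.

Section 2 formulates the problem and Section 3 reviews earlier work. Section 4 states the main results and applies them to the estimates of PL. Section 5 examines how much covariate variation the paradox needs and how large the conflict is. Section 6 contains summary remarks. The proofs are in Appendices A–C.

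## 2. Models and formulation of the problem

### 2.1. The two models

Let $T\in\{0,1\}$ be the treatment, $Y_0$ and $Y_1$ the potential responses, and $z$ the covariates. *Model $t$* consists of a population distribution $f_t(y|z)$ for $Y_t$ and an assignment rule. It is convenient to write both rules as probabilities of the event $T=1$:

$$\Pr(T=1\mid Y_t=y,z)=\Lambda\{a_t(z)+\kappa_t y\},\qquad \Lambda(s)=\frac{1}{1+\exp(-s)}. \tag{2.1}$$

PL model the event $T=t$, with coefficient $\delta_t$ for the response, so that $\kappa_1=\delta_1$ and $\kappa_0=-\delta_0$. Thus $\kappa_0,\kappa_1>0$ means that units with high responses tend to take treatment 1. Under Model $t$ the propensity score $\Pr(T=1|z)$ is

$$e_t(z)=E\{\Pr(T=1\mid Y_t,z)\mid z\}. \tag{2.2}$$

In some results we replace $\Lambda$ by a general *link* $G$, common to the two rules. By a link we mean a strictly increasing, real-analytic distribution function on $\mathbb R$. Examples are the logit, probit, Student and complementary log-log links.

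### 2.2. Formulation of the problem

**Definition 1.** The two models are *compatible* on a set $\mathcal Z$ if, for every $z\in\mathcal Z$, some joint distribution of $(Y_0,Y_1,T)$ satisfies both.

**Lemma 1.** *The models are compatible on $\mathcal Z$ if and only if $e_0=e_1$ on $\mathcal Z$.*

*Proof.* In a joint distribution, both sides equal $\Pr(T=1|z)$. Conversely, draw $T$ with the common probability. Given $T$, draw $Y_0$ and $Y_1$ independently from the conditional distributions that Models 0 and 1 supply by Bayes theorem. ∎

The dependence between $Y_0$ and $Y_1$ is therefore unrestricted in all that follows. The problem is to solve the equation $e_0=e_1$.

## 3. Existing results

*One model at a time.* PL and Miao, Ding and Geng (2016) study whether one model is identifiable from the responses and assignments together. Robins, Rotnitzky and Scharfstein (2000) and Franks, D'Amour and Feller (2020) use the rules (2.1) for sensitivity analysis, and the construction in Lemma 1 is a case of the factorization in the latter paper. They leave $a_t(z)$ unrestricted, which makes $\kappa_0$ and $\kappa_1$ variation independent. Our results describe what happens once $a_t(z)$ is modeled.

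*Constraints across treatments.* Cai et al. (2025) define compatibility for abstract classes of models and use it as a hypothesis in their identification theorem. Breunig (2026) considers assignment probabilities that factor, for both treatments, into a function of the covariates and a function of one latent response. He shows that a nonconstant propensity score then forces ignorability. Neither paper derives a restriction on the treatment effect from compatibility.

*Mixtures of logistic curves.* Küchenhoff (1995) and Shklyar (2015) show that the variance of a normal error inside a logistic regression is identifiable. Shklyar needs only four regressor values. Follmann and Lambert (1991) show that a Bernoulli logistic regression with a $k$-point random intercept is identifiable from $(k+1)^2-2$ values of a regressor. Tomo, Eguchi and Yoneoka (2026) treat a product of two logistic curves with shared covariates, and Li, Zhang and Bing (2026) treat finite mixtures with constant weights. In our main result the mixing weights depend on the same covariates as the curves, the predictors are nonlinear, and no exceptional parameter values are set aside.

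*The bridge distribution.* We use the following result of Wang and Louis (2003). For $c>1$, a random variable $B_c$ with density

$$\frac{\sin(\pi/c)}{2\pi\{\cosh(u/c)+\cos(\pi/c)\}},\qquad u\in\mathbb R, \tag{3.1}$$

satisfies

$$E\Lambda(s+B_c)=\Lambda(s/c)\quad\text{for all } s. \tag{3.2}$$

We put $B_1=0$, and always take $B_c$ independent of the other variables.

## 4. Conditions for compatibility

### 4.1. Finite score scales

Suppose that the responses take the values $0,\ldots,K$, with $K\ge1$, and that

$$f_t(j|z)=\frac{\omega_{tj}\exp\{j\,m_t(z)\}}{\sum_{l=0}^K\omega_{tl}\exp\{l\,m_t(z)\}},\qquad \omega_{tj}>0. \tag{4.1}$$

The constants $\omega_{tj}$ are arbitrary and may differ between treatments. For $K=1$, (4.1) is logistic regression. For general $K$ it is the adjacent-category logit model, which includes binomial regression. It also includes the normal density with mean $\mu_t(z)$ and variance $\sigma_t^2$, restricted to the scale and renormalized: take $\omega_{tj}=\exp(-j^2/2\sigma_t^2)$ and $m_t=\mu_t/\sigma_t^2$.

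We assume that the predictors $a_t$ and $m_t$ are real functions on $\mathbb R^d$ that extend to entire functions. This allows polynomials, finite Fourier series and finite sums of Gaussian kernels. Every covariate may enter every predictor.

**Result 1.** *Assume (2.1) and (4.1). Let $\mathcal Z$ be an open ball on which $e_1$ is not constant. The models are compatible on $\mathcal Z$ if and only if one of the following holds.*

- **(I)** *Ignorable assignment:* $\kappa_0=\kappa_1=0$ *and* $a_0=a_1$.
- **(N)** *No effect:* $\kappa_0=\kappa_1\ne0$, $a_0=a_1$, *and* $f_0(j|z)=f_1(j|z)$ *for all* $j,z$.
- **(M)** *Mirror image:* $\kappa_0=-\kappa_1\neq0$, $a_0=a_1+K\kappa_1$, *and* $f_0(j|z)=f_1(K-j|z)$ *for all* $j,z$.

The proof is in Appendix A. It shows that, when $\kappa_t\ne0$, the propensity score alone determines the distribution of $Y_t$, up to reversal of the scale. The two models share a propensity score, so they must describe the same response.

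Within this model, an analysis that finds $\kappa_0\kappa_1>0$ and a nonzero ATE has therefore found evidence against its own assumptions. The alternative (M) is no more useful, since it forces the two mean scores to add up to $K$ at every covariate value. The condition on $e_1$ cannot be dropped: without covariates, an intercept can always be chosen to give $e_0=e_1$.

**Remark 1.** Result 1 can be applied within each cell of any discrete covariates. For splines and other piecewise polynomial predictors, it applies on each piece where the propensity score is not constant.

**Remark 2.** A continuum of covariate values is not essential. Suppose that the predictors are linear in a scalar covariate. Clearing denominators turns $e_1-e_0$ into a real exponential sum with at most $(K+1)^2(K+2)^2$ terms. By Rolle's theorem, such a sum vanishes identically if it has that many distinct zeros.

**Remark 3.** With three or more treatments the situation is worse. Suppose that each $Y_t$ follows (4.1) and that $\Pr(T=t|Y_t=y,z)=\Lambda\{g_t(z)+\delta_ty\}$, with $g_t$ entire. If the models are compatible on an open set, every $g_t$ is constant, so that no covariate can enter any assignment rule. See the end of Appendix A.

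### 4.2. Bounded responses and general links

With an instrument, the paradox needs neither the family (4.1) nor the logistic link. Fix all the covariates but one, denoted by $r$, and suppose that $f_0$ and $f_1$ do not depend on $r$. Consider the rules

$$\Pr(T=1\mid Y_t=y,r)=G\{a_t(r)+q_t(y)\}. \tag{4.2}$$

**Result 2.** *Let $G$ be any link, let $a_0,a_1$ be polynomials, and let $q_0(Y_0),q_1(Y_1)$ be bounded. Suppose that the models are compatible on an interval on which $e_1$ is not constant. Then $a_1-a_0$ equals a constant $b$, and*

$$q_0(Y_0)\overset d= b+q_1(Y_1). \tag{4.3}$$

Two consequences follow by comparing supports.

- Suppose that $q_t(y)=\kappa_ty$ and that the supports of $Y_0$ and $Y_1$ have the same endpoints $y_-<y_+$. Then $|\kappa_0|=|\kappa_1|$. Either both coefficients vanish, or $Y_0\overset d=Y_1$, or $Y_0\overset d=y_-+y_+-Y_1$.
- Suppose that the responses have the same finite support and that $q_0,q_1$ are arbitrary strictly increasing functions. Then $Y_0\overset d=Y_1$.

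### 4.3. Unbounded responses

On the whole real line, a shift of the response can be absorbed by the intercept of the assignment rule. The ATE is then free, but the rest of the model is not.

Let $Y_t=\mu_t(z)+\varepsilon_t$, where $\varepsilon_t$ has mean zero and is independent of $z$. Let $\mu_t$ and $a_t$ be affine, and assume (2.1) with link $G$. Define

$$\ell_t(z)=a_t(z)+\kappa_t\mu_t(z),\qquad U_t=\kappa_t\varepsilon_t,$$

so that $e_t(z)=EG\{\ell_t(z)+U_t\}$.

**Result 3.** *Suppose that $\mathcal Z$ contains a line segment on which $e_1$ is not constant.*

*(a) Let $G=\Lambda$, with arbitrary error distributions. The models are compatible if and only if, for some $c>0$, $\ell_1=c\ell_0$ on $\mathcal Z$ and*

$$U_1\overset d=cU_0+B_c\quad (c\ge1),\qquad\qquad U_0\overset d=U_1/c+B_{1/c}\quad(c\le1).$$

*If $c\neq1$, one of the two weights $1\{T=t\}/\Pr(T=t|Y_t,z)$ has infinite variance given $z$.*

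*(b) Let $\varepsilon_t\sim N(0,\sigma_t^2)$, and let $G$ be any link that is not a normal distribution function. The models are compatible if and only if*

$$\ell_0=\ell_1\ \text{ on }\mathcal Z,\qquad |\kappa_0|\sigma_0=|\kappa_1|\sigma_1. \tag{4.4}$$

For $G=\Phi$ we have $e_t=\Phi\{\ell_t/(1+\kappa_t^2\sigma_t^2)^{1/2}\}$, and any two selection strengths can be reconciled by rescaling $\ell_0$. Part (b) thus characterizes the probit link as the only one under which two normal responses can be selected with different strengths. Its logistic case also follows from Shklyar (2015).

**Remark 4.** The weights in part (a) are those used in the combined estimator of PL. Suppose that they have finite variance, that the errors are continuous, and that $\kappa_0,\kappa_1>0$. Then $c=1$ and the two error distributions have the same shape. Moreover, $(U_0,T)$ and $(U_1,T)$ have the same distribution given $z$, so the ranks of $\varepsilon_0$ and $\varepsilon_1$ have the same distribution given $(T,z)$. This is a form of the rank similarity assumption of Chernozhukov and Hansen (2005). The two logistic rules impose it without its being stated.

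### 4.4. Application to the PISA estimates for Ireland

The model of PL is the normal/logistic case of Result 3. Their estimated propensity score varies strongly with the continuous covariate HER, an index of home educational resources. Table 1 lists the quantities that (4.4) requires to be equal.

**Table 1.** *Slopes of $\ell_t$ and selection strengths, computed from Table 3 of PL (covariate names as in PL)*

| | GEN | ME | SEI | HER | SES | S.loc | $\vert\kappa_t\vert\sigma_t$ |
|---|---|---|---|---|---|---|---|
| Private ($t=1$) | 0.67 | 0.09 | −0.04 | 3.35 | 0.19 | 1.13 | 0.41 |
| Public ($t=0$) | 1.10 | 0.22 | −0.08 | 5.30 | 0.34 | 1.63 | 2.22 |

No population satisfies both fitted models. The published standard errors suffice to test whether sampling error explains this. The estimates and standard errors are

$$\hat\kappa_1=0.49\ (0.21),\quad\hat\sigma_1=0.83\ (0.02),\quad\hat\kappa_0=2.02\ (0.39),\quad\hat\sigma_0=1.10\ (0.07).$$

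Whatever the correlations between them, the delta-method standard error of $\hat\kappa_0\hat\sigma_0\pm\hat\kappa_1\hat\sigma_1$ is at most

$$0.83(0.21)+0.49(0.02)+1.10(0.39)+2.02(0.07)<0.755.$$

The Wald statistic is therefore at least 2.4 for the difference and 3.4 for the sum. Thus (4.4) is rejected at the 2% level. The goodness-of-fit tests of PL examine one sample distribution at a time and do not address this constraint.

**Remark 5.** This calculation takes the reported standard errors at face value, and we have not refitted the data. It rejects the pair of models. It does not show that the sign of the estimated ATE is wrong.

## 5. Strength of the paradox

### 5.1. Number of instrument values

Instruments often take only a few values. Consider (4.2) with $G=\Lambda$ and $a_t(r)=k_tr$, the intercept being absorbed in $q_t$. Let both responses have support $\{0,\ldots,K\}$, with otherwise arbitrary distributions that do not depend on $r$.

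**Result 4.** *(a) Suppose that $k_1\ne0$ and that the models are compatible at $2K+2$ distinct values of $r$. Then $k_0=k_1$ and $q_0(Y_0)\overset d=q_1(Y_1)$. In particular, if $q_0$ and $q_1$ are strictly increasing, the ATE is zero.*

*(b) For any $2K+1$ values of $r$ and any $\eta>0$, there are models compatible at these values, with $k_0,k_1>0$ and $q_0,q_1$ strictly increasing, whose ATE exceeds $K-\eta$.*

For a binary response, three instrument values allow an ATE arbitrarily close to one, while four force it to be zero.

**Remark 6.** Result 4 also says that a logistic regression with an unknown nonzero slope and a $k$-point random intercept is identifiable from $2k$ regressor values, and not from $2k-1$. This replaces the quadratic bound of Follmann and Lambert (1991) by the exact one.

### 5.2. Size of the conflict

Like the g-null paradox, our results concern exact specification, and it is natural to ask how nearly the two models can agree. In the setting of Section 5.1, let $K=1$, $\mu_t=\Pr(Y_t=1)$ and $q_t(y)=\alpha_t+\kappa_ty$.

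**Result 5.** *Fix four distinct values $r_1,\ldots,r_4$. Let the parameters range over a compact set on which $k_t>0$, $\kappa_t\ge0$ and $0<\mu_t<1$. There is a constant $C$ such that*

$$\max_i|e_1(r_i)-e_0(r_i)|\ \ge\ C^{-1}\max(\kappa_0,\kappa_1)^3\,|\mu_1-\mu_0|.$$

*Conversely, given Model 0 and $\mu_1$, there is a rule of the same form for Model 1 with*

$$\sup_r|e_1(r)-e_0(r)|\le C\kappa_0^3\,|\mu_1-\mu_0|.$$

The unavoidable conflict is thus linear in the treatment effect and cubic in the strength of the selection. Under weak selection the two propensity curves can be very close. It is then better to check compatibility through the parameters, as in Section 4.4, than by comparing fitted curves.

**Remark 7.** The conflict can also be small on a long scale. In the discretized normal model, take $\mu_1(z)=\mu_0(z)+1$, $\sigma_1=\sigma_0$, $\kappa_1=\kappa_0$ and $a_1=a_0-\kappa_0$. Then $|e_1-e_0|$ is at most the total variation distance between $Y_1$ and $Y_0+1$, which is $\max\{f_1(0|z),f_0(K|z)\}$. The restriction on the ATE matters most when the scale is short or its endpoints carry appreciable mass.

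## 6. Summary remarks

Modeling the assignment separately for each treatment is not innocuous, because the two halves of the model must reproduce one propensity score. On a finite scale, this leaves no room for both a treatment effect and selection in a common direction. On the real line it forces equal selection strength, with the bridge and probit exceptions of Result 3. We have assumed throughout that the response does not interact with the covariates in the assignment rule, and we have not classified models with such interactions.

The difficulty can be avoided in the manner of Robins, Rotnitzky and Scharfstein (2000). Specify one model $e(z)$ for the propensity score, and define $a_t(z)$ as the solution of $e_t(z)=e(z)$. The solution exists and is unique, because (2.2) increases continuously from 0 to 1 in $a_t$. Every choice of $f_0$, $f_1$, $\kappa_0$ and $\kappa_1$ is then compatible. Result 1 shows the price: outside its three cases, the functions $a_t$ obtained in this way cannot both be ordinary regression formulas.

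## Appendix A. Proof of Result 1

Each of (I), (N) and (M) gives $e_0=e_1$ by direct substitution. Conversely, suppose that the models are compatible. The functions $e_0,e_1$ are real analytic on $\mathbb R^d$, so they agree everywhere.

If $\kappa_t<0$, replace $Y_t$ by $K-Y_t$. This changes $(\omega_{tj},m_t,a_t,\kappa_t)$ to $(\omega_{t,K-j},-m_t,a_t+K\kappa_t,-\kappa_t)$ and leaves $e_t$ unchanged. It is therefore enough to assume $\kappa_0,\kappa_1\ge0$ and to derive (I) or (N).

### Step 1. Reduction to affine predictors

We use Borel's theorem [Borel (1897); Lang (1987), Chapter VII]. It states that if $g_1,\ldots,g_N$ are entire functions of one variable and no difference $g_i-g_j$ with $i\neq j$ is constant, then $\exp(g_1),\ldots,\exp(g_N)$ are linearly independent over $\mathbb C$.

The four functions $a_t-a_t(0)$ and $m_t-m_t(0)$ generate an additive group that is finitely generated and torsion-free. It therefore has a basis $\phi=(\phi_1,\ldots,\phi_p)$ over the integers. We can write $a_t=\tilde a_t\circ\phi$ and $m_t=\tilde m_t\circ\phi$, where $\tilde a_t,\tilde m_t$ are affine functions on $\mathbb R^p$ with integer slopes. Let $\tilde e_t$ be the propensity scores formed from these affine predictors, so that $e_t=\tilde e_t\circ\phi$.

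Multiplying $\tilde e_1(x)-\tilde e_0(x)$ by the positive denominators in (2.1) and (4.1) gives a finite sum $\sum_n b_n\exp(n'x)$ over distinct $n\in\mathbb Z^p$. Hence

$$\sum_n b_n\exp\{n'\phi(z)\}=0\quad\text{for all } z\in\mathbb R^d.$$

The difference of any two exponents vanishes at $z=0$ but is not identically zero. Choose a point at which all these finitely many differences are nonzero, and restrict to the line through that point and the origin. Borel's theorem gives $b_n=0$ for every $n$.

Thus $\tilde e_0=\tilde e_1$ on $\mathbb R^p$, and this function is not constant. Conclusions (I) and (N) for the affine predictors imply the same conclusions for the original ones, by substituting $x=\phi(z)$. From now on we assume that all four predictors are affine.

### Step 2. The two assignment rules coincide

Since $\Lambda(a_t)\le e_t\le\Lambda(a_t+K\kappa_t)$, the affine function $a_1-a_0$ is bounded and hence constant. Write $a_t=a+\alpha_t$ with $a(0)=0$, and put $u_{tj}=\alpha_t+j\kappa_t$. Then

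$$e_t=\sum_{j=0}^Kf_t(j|z)\,\Lambda(a+u_{tj}).$$

We show that $u_{0j}=u_{1j}$ for all $j$. As the $u_{tj}$ are equally spaced, it suffices to do so for $j=0$ and $j=K$. Note that $f_t$ concentrates at $0$ as $m_t\to-\infty$, and at $K$ as $m_t\to+\infty$.

*Case 1: $a\equiv0$.* Since $e_t$ is not constant, neither is $m_t$. The infimum and supremum of $e_t$ are therefore $\Lambda(u_{t0})$ and $\Lambda(u_{tK})$, and the claim follows.

In the remaining cases $a$ is not constant. Restrict to a line on which it varies, and use $s=a$ as the parameter of the line. Let $\lambda_t$ be the slope of $m_t$ in $s$.

*Case 2: $\kappa_t\lambda_t\ne0$ for both $t$.* If $\lambda_t>0$, then

$$\lim_{s\to-\infty}\exp(-s)\,e_t=\exp(u_{t0}),\qquad \lim_{s\to+\infty}\exp(s)\,(1-e_t)=\exp(-u_{tK}).$$

If $\lambda_t<0$, the same limits hold with $u_{t0}$ and $u_{tK}$ interchanged. The unordered pair $\{u_{t0},u_{tK}\}$ is thus the same for both $t$. Since $u_{t0}<u_{tK}$, the claim follows.

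*Case 3: $\kappa_t\lambda_t=0$ for some $t$, say $t=0$.* Then $e_0$ is a combination of the functions $\Lambda(s+u_{0j})$ with constant coefficients. Its meromorphic continuation in $s$ can have poles only at points with real part $-u_{0j}$ for some $j$.

Suppose that $\kappa_1>0$. We have

$$e_1=\frac{\sum_l\omega_{1l}\exp(lm_1)\,\Lambda(s+u_{1l})}{\sum_l\omega_{1l}\exp(lm_1)}.$$

At $s=-u_{1j}+i\pi$, exactly one term of the numerator has a pole. The denominator is entire, so it cannot remove this pole. Hence the $K+1$ distinct numbers $u_{1j}$ all occur among the $u_{0j}$, and the two ordered lists coincide.

Suppose instead that $\kappa_1=0$. The same argument with the treatments interchanged rules out $\kappa_0>0$. So $\kappa_0=0$, and $\Lambda(a_0)=\Lambda(a_1)$ gives $a_0=a_1$.

This proves that $a_0=a_1$ and $\kappa_0=\kappa_1$. If the common coefficient is zero, we have (I).

### Step 3. The two response distributions coincide

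Suppose that the common coefficient is positive, and write $u_j$ for $u_{tj}$. For $j\ge1$ put $\Delta_j=\Lambda(a+u_j)-\Lambda(a+u_0)>0$. Compatibility says that

$$\sum_{j=1}^K\{f_1(j|z)-f_0(j|z)\}\,\Delta_j(z)=0. \tag{A.1}$$

The ratios

$$\frac{\Delta_j}{\Delta_l}=\frac{\exp(u_j)-\exp(u_0)}{\exp(u_l)-\exp(u_0)}\cdot\frac{1+\exp(a+u_l)}{1+\exp(a+u_j)}$$

are bounded away from zero and infinity, uniformly in $z$.

If $m_0$ and $m_1$ are both constant, then $a$ is not. The functions $\Lambda(s+u_j)$ have distinct poles and so are linearly independent, which gives $f_0=f_1$.

Otherwise, say that $m_1$ is not constant. By (A.1), the ratio $\{1-f_1(0|z)\}/\{1-f_0(0|z)\}$ is bounded away from zero and infinity. By (4.1), so is the ratio of $1-f_t(0|z)$ to $\min\{1,\exp(m_t)\}$. Hence $\min(0,m_1)-\min(0,m_0)$ is bounded. It follows that the affine function $m_1-m_0$ is bounded on a half-space $\{m_1<-M\}$, and is therefore constant.

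Absorbing this constant into the $\omega_{0j}$, we may assume that $m_0=m_1=m$ and $\omega_{00}=\omega_{10}=1$. Suppose that $j\ge1$ is the first index with $\omega_{0j}\ne\omega_{1j}$, and let $x=\exp(m)\to0$. The two denominators in (4.1) then differ by $O(x^j)$. Consequently

$$f_1(j|z)-f_0(j|z)=(\omega_{1j}-\omega_{0j})x^j+O(x^{j+1}),$$

while $f_1(l|z)-f_0(l|z)=O(x^{j+1})$ for every other $l\ge1$. Dividing (A.1) by $x^j\Delta_j$ and passing to the limit gives $\omega_{1j}=\omega_{0j}$, a contradiction. Hence $f_0=f_1$, and we have (N). ∎

### Proof of Remark 3

The probabilities $P_t(z)=\Pr(T=t|z)$ implied by the separate models must sum to one. Step 1 applies to this identity without change, so we may take all the predictors to be affine. For some constant $M$ we have $\Lambda(g_t-M)\le P_t\le\Lambda(g_t+M)$.

Suppose that some $g_t$ is not constant, and move along a line on which it tends to $+\infty$. Then $P_t\to1$, so all the other probabilities tend to zero and all the other predictors $g$ tend to $-\infty$. In the opposite direction these other predictors tend to $+\infty$. At least two of the probabilities then tend to one, which is impossible. ∎

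## Appendix B. Proofs of Results 2 and 3

Let $L$ have distribution function $G$ and be independent of the other variables. Put $H_t(s)=EG(s+U_t)$, where $U_t=q_t(Y_t)$ for Result 2. Then $H_t$ is the distribution function of $L-U_t$, and it is strictly increasing.

It is also real analytic in each of our settings. For bounded $U_t$, this holds because $G$ extends holomorphically to a neighborhood of every compact interval. For nondegenerate normal $U_t$, it holds because $H_t$ is a Gaussian convolution of a bounded function. For $G=\Lambda$, it holds because $|\Lambda(s)|\le1$ on the strip $|\mathrm{Im}\,s|<\pi/2$.

### Proof of Result 2

By analyticity, $H_0\{a_0(r)\}=H_1\{a_1(r)\}$ for all real $r$. If $|U_t|\le M$ for both $t$, then

$$G(a_t-M)\le H_t(a_t)\le G(a_t+M).$$

Hence $|a_1-a_0|\le2M$ on $\mathbb R$, and the polynomial $a_1-a_0$ is a constant $b$.

The polynomial $a_0$ is not constant, so $H_0(s)=H_1(s+b)$ on an interval and therefore everywhere. Thus $L-U_0\overset d=L-U_1-b$. The characteristic function of $L$ is nonzero near the origin, so those of $U_0$ and $U_1+b$ agree there. Both variables are bounded, so both characteristic functions are entire. This proves (4.3). ∎

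### Proof of Result 3

Suppose that the models are compatible, and write $\ell_t=b_t+k_tr$ on the segment. By analyticity, $H_0(b_0+k_0r)=H_1(b_1+k_1r)$ for all real $r$. This function is not constant, so $k_0k_1>0$. Reversing $r$ if necessary, take both slopes positive. With $c=k_1/k_0$, the identity says that

$$L-U_1-b_1\overset d=c\,(L-U_0-b_0). \tag{B.1}$$

*(a)* By symmetry we may assume $c\ge1$. Taking means in (B.1) gives $b_1=cb_0$. By (3.2), $cL\overset d=L-B_c$, so that

$$L-U_1\overset d=L-(cU_0+B_c).$$

The characteristic function of $L$ is $\pi w/\sinh(\pi w)$, which has no real zeros. Hence $U_1\overset d=cU_0+B_c$.

Whenever this relation holds, (3.2) gives $H_1(cs)=H_0(s)$. Then $e_0(z)=e_1(z)$ if and only if $\ell_1(z)=c\ell_0(z)$. This completes the proof of necessity and also proves sufficiency.

Given $z$, the second moments of the weights for $t=1$ and $t=0$ are, respectively,

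$$1+\exp(-\ell_1)E\exp(-U_1)\qquad\text{and}\qquad1+\exp(\ell_0)E\exp(U_0).$$

For $c>1$ the density (3.1) has tails of order $\exp(-|u|/c)$, so $E\exp(\pm B_c)=\infty$. The first second moment is therefore infinite when $c>1$, and the other is infinite when $c<1$.

*(b)* Let $\psi$ be the characteristic function of $L$. By (B.1),

$$\psi(w)=\psi(cw)\exp(-Aw^2+iBw),\qquad A=\tfrac12(c^2\kappa_0^2\sigma_0^2-\kappa_1^2\sigma_1^2),\quad B=b_1-cb_0.$$

Suppose that $c<1$. Iterating this identity and using $\psi(c^nw)\to1$ gives

$$\psi(w)=\exp\Bigl\{-\frac{Aw^2}{1-c^2}+\frac{iBw}{1-c}\Bigr\}.$$

Then $G$ is normal, contrary to assumption. The case $c>1$ is excluded by symmetry.

Thus $c=1$. Since $\psi$ is nonzero near the origin, $A=0$. Hence $H_0=H_1$, and so $\ell_0=\ell_1$ on $\mathcal Z$. The converse is immediate. ∎

## Appendix C. Proofs of Results 4 and 5

The squared polynomial used below is the classical device of Gaussian quadrature [Karlin and Studden (1966)]. The bridge distribution lets us apply it to curves with different slopes. Comparison of moments by interpolation is also standard for mixtures [Wu and Yang (2020)].

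Write $U_t=q_t(Y_t)$, and suppose that $k_1\ge k_0>0$. Put $c=k_1/k_0$ and $V=cU_0+B_c$. By (3.2),

$$e_1(r)=E\Lambda(k_1r+U_1),\qquad e_0(r)=E\Lambda(k_1r+V).$$

For distinct $r_1,\ldots,r_n$, put $\rho_i=\exp(k_1r_i)$ and $Q(x)=\prod_i(1+\rho_ix)$. For a polynomial $P$ of degree at most $n$, define

$$R_P(u)=P(\exp u)/Q(\exp u).$$

By partial fractions, $R_P$ is a linear combination of $1$ and the functions $1/\{1+\rho_i\exp(u)\}=1-\Lambda(k_1r_i+u)$. Hence

$$ER_P(U_1)-ER_P(V)=\sum_{i=1}^n\theta_i(P)\{e_1(r_i)-e_0(r_i)\}, \tag{C.1}$$

with coefficients $\theta_i(P)$ that are linear in $P$ and continuous in $k_1$.

### Proof of Result 4(a)

Each $e_t$ is increasing, decreasing or constant according to the sign of $k_t$. Compatibility at two points therefore gives $k_0k_1>0$. By symmetry, assume that $k_1\ge k_0>0$. Apply (C.1) with $n=2K+2$ and

$$P(x)=\prod_{j=0}^K[x-\exp\{q_1(j)\}]^2. \tag{C.2}$$

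Then $R_P\ge0$ and $ER_P(V)=ER_P(U_1)=0$. So $V$ is concentrated on the finitely many values of $U_1$. If $c>1$, then $V$ has a density. Hence $c=1$ and $V=U_0$.

Now take for $P$ the Lagrange polynomials of the distinct points among the $\exp\{q_1(j)\}$. By (C.1), $U_0$ and $U_1$ have the same masses. ∎

### Proof of Result 4(b)

We may assume that $\eta<1$. Let $r_1<\cdots<r_{2K+1}$. Choose $f_0$ with full support and $EY_0<\eta/2$. Take $k_0=1$ and $q_0(j)=\alpha+j$, with $\alpha$ so large that the values $g_i=e_0(r_i)$ all exceed $1-\eta/(2K)$. These values are strictly increasing and less than one.

In Model 1, give the score $K-j$ probability $w_j$, and put $q_1(K-j)=\xi_j-k_1r_{2j+1}$ for $j=0,\ldots,K$. Let $W_j=w_0+\cdots+w_j$, with $W_{-1}=0$ and $W_K=1$. Compatibility requires

$$\sum_{j=0}^Kw_j\,\Lambda\{k_1(r_i-r_{2j+1})+\xi_j\}=g_i,\qquad i=1,\ldots,2K+1.$$

The unknowns are $W_0,\ldots,W_{K-1}$ and $\xi_0,\ldots,\xi_K$. As $k_1\to\infty$, the left sides and their first derivatives converge locally uniformly to those of the system

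$$W_j=g_{2j+2}\quad(0\le j<K),\qquad W_{j-1}+w_j\Lambda(\xi_j)=g_{2j+1}\quad(0\le j\le K).$$

Since the $g_i$ increase strictly within $(0,1)$, this system has a solution with all $w_j>0$. Its Jacobian there is triangular and nonsingular.

By the implicit function theorem, the original system has solutions that converge to this one as $k_1\to\infty$. For large $k_1$, the function $q_1$ is strictly increasing and $\Pr(Y_1=K)=w_0>1-\eta/(2K)$. Hence $EY_1-EY_0>K-\eta$. ∎

### Proof of Result 5

Let $D=\max_i|e_1(r_i)-e_0(r_i)|$. Below, $C$ denotes constants that depend only on the $r_i$ and the compact set. The variance and third central moment of $U_t$ are

$$v_t=\kappa_t^2\mu_t(1-\mu_t)\qquad\text{and}\qquad v_t^{3/2}S(\mu_t),\quad\text{where } S(\mu)=\frac{1-2\mu}{\{\mu(1-\mu)\}^{1/2}}.$$

Note that $S'(\mu)=-\tfrac12\{\mu(1-\mu)\}^{-3/2}\le-4$.

*Lower bound.* Assume that $k_1\ge k_0$. For the polynomial (C.2), identity (C.1) with $n=4$ gives $ER_P(V)\le CD$. Since $P$ is monic of degree four with bounded roots, $R_P(u)\ge1/C$ for all $u$ above a fixed threshold. By (3.1), $V$ exceeds this threshold with probability at least $(c-1)/C$. Hence $c-1\le CD$.

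Replacing $k_0$ by $k_1$ therefore changes each $e_0(r_i)$ by at most $CD$. Applying (C.1) after this replacement gives

$$|ER_P(U_1)-ER_P(U_0)|\le CD$$

for all $P$ of degree at most four with bounded coefficients.

For $h=1,2,3$, let $P$ interpolate $Q(x)(\log x)^h$ at the distinct values of $\exp(U_0)$ and $\exp(U_1)$, of which there are at most four. These points lie in a fixed compact subset of $(0,\infty)$. Newton's formula shows that $P$ has bounded coefficients, however close together the points are. Hence $|EU_1^h-EU_0^h|\le CD$.

The variances, and likewise the third central moments, therefore differ by at most $CD$. For either $t$,

$$4v_t^{3/2}|\mu_1-\mu_0|\le v_t^{3/2}|S(\mu_1)-S(\mu_0)|\le CD+C|v_1^{3/2}-v_0^{3/2}|\le CD.$$

Since $v_t\ge\kappa_t^2/C$, the lower bound follows.

*Upper bound.* Take $k_1=k_0$, and choose $\alpha_1$ and $\kappa_1\ge0$ so that $U_1$ has the same mean and variance as $U_0$. For fixed $r$, interpolate $u\mapsto\Lambda(k_0r+u)$ at the values of $U_0$ and $U_1$. The interpolating polynomial has degree at most three, and its cubic coefficient is at most $\sup|\Lambda'''|/6=1/48$ in absolute value. The first two moments agree, so

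$$|e_1(r)-e_0(r)|\le\tfrac1{48}\,v_0^{3/2}\,|S(\mu_1)-S(\mu_0)|\le C\kappa_0^3|\mu_1-\mu_0|.\qquad∎$$
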